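# Causal Inference under Equilibrium Network Interference Without Identifying the Peer Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Most guarantees for network experiments require the effect of a treatment to stop after a fixed number of hops. This fails when outcomes respond to neighboring outcomes, as in the linear-in-means model, because every treatment then reaches every unit. We study the total treatment effect when the edge weights are known, the strength of the feedback is unknown, and baselines and direct effects are bounded but otherwise arbitrary. We combine a mixed design, whose clusters have radius one, with a *min-max estimator*. On every network with symmetric weights its mean squared error is $O(d\,n^{-1}p^{-1}(1-p)^{-1})$, where $d$ is the maximum degree, $n$ the number of units and $p$ the treatment probability. The bound needs no identification condition on the peer effect, and it matches a lower bound over all designs and estimators. The parametric rate in $n$ extends to arbitrary neighborhood interference combined with several commuting feedback channels. Bias and nonlinearity are both necessary: unbiased estimators have worst-case variance $\Omega(1)$ on every connected network, and linear estimators are polynomially slower on every expander. If the weights are unknown the parametric rate is unattainable, and we determine the rate that replaces it, up to a logarithm, on networks with regular growth.

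## 1 Introduction

A platform that tests a feature on some users wants to know what would happen if it launched the feature for all of them. This quantity is the total treatment effect (TTE). Comparing treated with control users recovers it when users do not affect one another. On a network they do, and the comparison misses the spillovers.

Jiang and Wang (2023) recover the spillovers in the one-hop model $Y_i=\alpha_i+\beta_iz_i+\gamma\sum_jv_{ij}z_j$, where the $\alpha_i$ and $\beta_i$ are fixed and arbitrary. Their mixture of cluster-based and Bernoulli randomization has variance $O(d^2/(np(1-p)))$ when the weights $v_{ij}$ are known, and $O(d^3/(np(1-p)))$ when they are not. They regard this model as a first-order approximation, and their example of video sharing shows what it leaves out. A user who watches more also shares more, so her friends watch and share more in turn. Following this process to all orders gives

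$$Y_i=\alpha_i+\beta_iz_i+\gamma\sum_{j}v_{ij}Y_j. \tag{1}$$

This is the linear-in-means model with unit-specific coefficients. Its interference has unbounded range.

There are two standard approaches to (1). The first ignores spillovers beyond a growing radius. On networks whose neighborhoods grow exponentially, balancing the resulting bias and variance loses a power of $n$. The second estimates $\gamma$ by instrumental variables and then solves the model. With heterogeneous effects, however, the first stage of an instrument is a weighted sum of the $\beta_i$, which can vanish while the TTE still depends on $\gamma$. Once contextual effects are allowed, $\gamma$ may be unidentified even though the TTE is large.

In this paper we show that neither truncation nor identification is needed. For each *pair* $(g,h)$ of candidate values of $\gamma$, we construct a statistic $T(g,h)$ that is unbiased for the TTE if *either* candidate is correct. The array $T$ therefore has one row and one column that are nearly constant and equal to the TTE. We do not know which row and column these are, but their existence forces $\min_g\max_hT(g,h)$ to be close to the TTE.

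Our results are organized as follows. Section 3 presents the model, the designs and the estimator. Section 4 contains the main result, a finite-sample mean squared error (MSE) bound of parametric order (Theorem 1). For model (1) its dependence on $d$, $n$ and $p$ is optimal (Theorem 2). We also show that no design makes an unbiased or a linear estimator competitive (Theorem 3).

Section 5 treats unknown weights (Theorem 4). There the parametric rate already fails when the weight matrix is known to be one of two given matrices, so Theorem 1 is not merely a consequence of having few unknown feedback parameters. Section 6 gives confidence intervals and shows that the estimator is stable under misspecification.

## 2 Related Works

For interference of bounded range, TTE estimators with variance of order $1/n$ are available through randomized clustering (Ugander and Yin, 2023), low-order outcome models (Cortez-Rodriguez et al., 2023; Eichhorn et al., 2024) and the conflict graph design (Kandiros et al., 2024). Kandiros et al. (2026) study minimax rates in that setting. Borusyak et al. (2026) optimize the design and the instrument for a known linear exposure. These results do not cover feedback between outcomes.

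Our designs build on this literature. Definition 1 combines the mixture of Saveski et al. (2017), the equal linking probabilities of Jiang and Wang (2023), and ego-centered clusters (Saint-Jacques et al., 2019). Definition 2 is a simplified conflict graph design.

For interference of unbounded range, Leung (2022a) shows that linear-in-means spillovers decay with distance. Leung (2022b) and Faridani and Niehaus (2026) use decay to estimate the TTE at slower than parametric rates, and the latter prove optimality among linear estimators. Section 5 adapts their truncation and covering arguments.

The structural literature begins by identifying $\gamma$ (Manski, 1993; Bramoullé et al., 2009). Hayes and Levin (2024) and Canen and Chadha (2026) show that estimation can be unreliable even when identification holds. Closest to our setting is Menzel (2025), who gives design-based estimators of local responses in equilibrium models and extrapolates from them to the global response in the parametric linear-in-means model. We know of no earlier parametric-rate guarantee for the TTE under feedback that is uniform over heterogeneous effects and requires no identification condition.

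Two general ideas come from estimating linear functionals over unions of convex sets. Cai and Low (2004) show that linear estimators can be suboptimal there, because their risk is governed by the convex hull. Juditsky and Nemirovski (2020) aggregate pairwise estimators by a min-max rule. Our contribution is to show that network feedback admits pairwise unbiased estimators of parametric variance, all computable from one local experiment.

## 3 Problem Setup

Write $[n]=\{1,\dots,n\}$ and $\sigma^2=p(1-p)$. The Euclidean norm is $\|\cdot\|$, and $|V|$ is the entrywise absolute value of a matrix $V$.

### 3.1 Model

A known directed graph on $[n]$ gives each unit $i$ a set of neighbors $\mathcal N_i$. All in-degrees and out-degrees are at most $d$, where $d\ge2$. Let $B_r(i)$ be the set of units reachable from $i$ in at most $r$ steps, including $i$, and put

$$O_r(j)=\{i:j\in B_r(i)\},\qquad D_r=\max_i\max\{|B_r(i)|,|O_r(i)|\}\le 2d^r .$$

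A *weight matrix* $V=(v_{ij})$ is supported on the edges and has $\sum_j|v_{ij}|\le1$ for every $i$.

A function $X:\{0,1\}^n\to\mathbb R^n$ is *$r$-local* if $X_i$ depends only on the treatments in $B_r(i)$. It is *additive* if $X_i(\mathbf z)=X_i(\mathbf 0)+\sum_jx_{ij}z_j$, and *bounded* if $|X_i(\mathbf z)|\le1$ always. A bounded additive function has $\sum_j|x_{ij}|\le2$.

**Assumption 1.** Let $V_1,\dots,V_m$ be commuting weight matrices, let $\lambda\in(0,1)$, and put $\Gamma=\{g\in\mathbb R^m:\|g\|_1\le\lambda\}$ and $V_g=\sum_lg_lV_l$. For some $\gamma\in\Gamma$, the potential outcomes satisfy

$$Y(\mathbf z)=U(\mathbf z)+V_\gamma Y(\mathbf z)\qquad\text{for all }\mathbf z\in\{0,1\}^n. \tag{2}$$

**Assumption 2.** The function $U$ is bounded and $s$-local.

The quantities $\gamma$ and $U$ are fixed and unknown, while $\lambda$ and $s$ are known. Except in Section 5, the $V_l$ are known when the data are analyzed. With $R_g=(I-V_g)^{-1}$, the TTE is

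$$\tau=\frac1n\mathbf 1^\top\big(Y(\mathbf 1)-Y(\mathbf 0)\big)=\frac1n\mathbf 1^\top R_\gamma\big(U(\mathbf 1)-U(\mathbf 0)\big).$$

Model (1) is the case $m=1$, $s=0$. Taking $s=1$ allows heterogeneous contextual effects. At $\gamma=0$ this case contains both the model of Jiang and Wang and arbitrary neighborhood interference.

Several matrices arise in experiments over time. If units are person-period pairs and $S$ is the lag matrix, then $V\otimes I$, $I\otimes S$ and $V\otimes S$ commute. Hence (2) covers network autoregressions (Zhu et al., 2017) with both carryover and spillover.

Nothing here identifies $\gamma$. For example, if $s=1$ and the graph is a disjoint union of cliques, then $(I-V_g)Y$ is $1$-local for every $g$.

A *design* is a joint law of $\mathbf z$ and auxiliary random variables, with $P(z_j=1)=p$ for all $j$. An *estimator* is any function of these variables and the observed vector $Y(\mathbf z)$. The *minimax risk* is the infimum, over designs and estimators, of the worst-case MSE.

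### 3.2 Designs for Local Effects

We first construct random multipliers $W_i$ that measure effects within a radius $r$. The designs use the graph but not the weights. Write $D=D_r$.

**Definition 1 (Mixed Design with Radius $r$ and Capacity $K$).** Let $K\in[D]$, $q=K/(8D)$ and $\rho=16D$. Let $\theta_j=P\big(\mathrm{Bin}(|O_r(j)|-1,q)\le K-1\big)$.

1. Draw independent $A_i\sim\mathrm{Bernoulli}(q)$ and $t_i\sim\mathrm{Bernoulli}(p)$. Unit $i$ is a *center* if $A_i=1$.
2. Each unit $j$ independently joins at most one center. If $O_r(j)$ contains at most $K$ centers, then $j$ joins each of them with probability $1/(2K\theta_j)$. Otherwise it joins none.
3. A unit that joins center $i$ receives treatment $t_i$. Every other unit receives an independent $\mathrm{Bernoulli}(p)$ treatment.

Set $W_i=\rho A_i(t_i-p)/\sigma^2$.

Step 2 is well defined, because

$$1-\theta_j\le\tbinom DKq^K\le(e/8)^K\le2^{-K}. \tag{3}$$

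Each $j\in B_r(i)$ joins $i$ with the same probability $q/(2K)=1/\rho$.

**Definition 2 (Isolated Design with Radius $r$).** Draw $A_i$ and $t_i$ as above, with $q=1/(2D^2)$. Let $\tilde A_i$ indicate that $i$ is a center and that $B_r(i)$ meets the ball of no other center. If $\tilde A_i=1$, all of $B_r(i)$ receives $t_i$. The remaining units receive independent $\mathrm{Bernoulli}(p)$ treatments. Set $W_i=\tilde A_i(t_i-p)/(\sigma^2\,\mathbb E\tilde A_i)$.

We use three versions, each with its own variance factor $\Lambda$.

| Design | Specification | $\Lambda$ |
|---|---|---|
| I | Definition 1 with $K=1$ | $D$ |
| II | Definition 1 with $K=\min\{D,\lceil4\log_2(2D)\rceil\}$ | $KD$ |
| III | Definition 2 | $D^2$ |

**Lemma 1.** *Let $X$ be bounded. Under Designs I and II, suppose that $X$ is additive; then $\mathbb E[W_iX_i]=\sum_{j\in B_r(i)}x_{ij}$. Under Design III, suppose that $X$ is $r$-local; then $\mathbb E[W_iX_i]=X_i(\mathbf 1)-X_i(\mathbf 0)$. In each case, for every $c\in\mathbb R^n$,*

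$$\mathrm{Var}\Big(\sum_ic_iW_iX_i\Big)^{1/2}\le\frac{\sqrt\Lambda}{\sigma}\Big(13\|c\|+\frac12\|L\|\Big),$$

*where $L_j=\sum_i|c_ix_{ij}|$ under Design I, and $L=0$ under Designs II and III.*

The proof is in Appendix A.1.

### 3.3 Filter Twice to Eliminate Bias

Take $r=s+1$. Use Design I if $s=0$, Design II if $s\ge1$ and $U$ is assumed additive, and Design III otherwise. For $g,h\in\Gamma$, define

$$c(g,h)=(R_gR_h)^\top\mathbf 1,\qquad T(g,h)=\frac1n\sum_{i=1}^nc_i(g,h)\,W_i\,\big[(I-V_g)(I-V_h)Y\big]_i. \tag{4}$$

The correct filter $I-V_\gamma$ removes all the feedback. A second, incorrect filter adds only one hop of interference, which the design can measure. The coefficients $c(g,h)$ then undo both filters.

**Lemma 2.** *The function $T$ is symmetric, and $\mathbb E\,T(\gamma,h)=\tau$ for every $h\in\Gamma$.*

*Proof.* Symmetry holds because $V_g$ and $V_h$ commute. For the same reason, $(I-V_\gamma)(I-V_h)Y=(I-V_h)U$. This function is $(s+1)$-local, and it is additive if $U$ is. By Lemma 1,

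$$\mathbb E\,T(\gamma,h)=\frac1n\mathbf 1^\top R_\gamma R_h(I-V_h)\big(U(\mathbf 1)-U(\mathbf 0)\big)=\tau.\qquad\square$$

**Definition 3 (The Min-Max Estimator).** $\displaystyle\hat\tau=\min_{g\in\Gamma}\max_{h\in\Gamma}T(g,h)$.

## 4 The Min-Max Estimator Under Known Interference

### 4.1 Analysis of the Mean Squared Error

The error of $\hat\tau$ is controlled by the unbiased row of $T$ alone. Let $\Delta=\max_{h\in\Gamma}|T(\gamma,h)-\tau|$.

**Lemma 3.** *For every realization of the design,*

$$\tau-\Delta\le\max_h\min_gT(g,h)\le\hat\tau\le\tau+\Delta.$$

*Proof.* For the first inequality, take $h=\gamma$ and use symmetry. The second is the max-min inequality. For the third, take $g=\gamma$. $\square$

The size of $\Delta$ depends on how concentrated influence is in the network. Put $\kappa_0=1$ and

$$\kappa_k=\max_{l_1,\dots,l_k}\frac{\big\|(|V_{l_1}|\cdots|V_{l_k}|)^\top\mathbf 1\big\|}{\sqrt n},\qquad \kappa=\sum_{k\ge0}(k+1)^{(m+1)/2}\lambda^k\kappa_k .$$

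**Theorem 1.** *Under Assumptions 1–2 and the design of Section 3.3, on every network,*

$$\mathbb E(\hat\tau-\tau)^2\le\mathbb E\Delta^2\le\frac{800\,m\,\kappa^2\Lambda}{np(1-p)}.$$

*Here $\Lambda\le d+1$ if $s=0$, $\Lambda=O\big(D_{s+1}\log(2D_{s+1})\big)$ if $U$ is additive, and $\Lambda=D_{s+1}^2$ for arbitrary $s$-local $U$.*

The proof is in Appendix A.2. For fixed $m$ and $\lambda$, the constant $\kappa$ is bounded independently of $n$ in each of the following cases.

1. The absolute column sums of each $V_l$ are at most 1, as for symmetric weights. Then $\kappa_k\le1$.
2. The graph is undirected, $m=1$, $v_{ij}=1/\deg(i)$, and the degree ratio $d_{\max}/d_{\min}$ is bounded. The degree vector is fixed by $V^\top$, so $\kappa_k^2\le d_{\max}/d_{\min}$.
3. The weights are arbitrary and $d\lambda^2<1$. Then $\kappa_k^2\le d^k$.

The last two bounds use $\|y\|^2\le\|y\|_1\|y\|_\infty$, where $\|y\|_1\le n$ for the vectors defining $\kappa_k$.

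**Corollary 1.** *In model (1) with symmetric weights, $|\gamma|\le\lambda$ and $|\alpha_i+\beta_iz_i|\le1$,*

$$\mathbb E(\hat\tau-\tau)^2\le\frac{800\,(d+1)}{(1-\lambda)^4\,np(1-p)}.$$

Thus the full equilibrium effect can be estimated consistently whenever $d=o(np(1-p))$. This does not conflict with the $\Omega(d^{1.5}/(np(1-p)))$ bound of Jiang and Wang, which concerns their particular estimator.

### 4.2 Lower Bounds for Any Experimental Design

In the rest of Section 4, let $m=1$ and $V=V_1$. Call $V$ *stochastic* if it is nonnegative with unit row sums. For such $V$, define the effective number of $k$-step neighbors

$$d_k^*=\Big(\max_i\sum_j(V^k)_{ij}^2\Big)^{-1}.$$

Throughout, $c_0$ and $C_0$ denote positive universal constants.

**Theorem 2.** *Let $\mathcal R$ be the minimax risk under Assumptions 1–2 with additive $U$.*

*(a) For every stochastic $V$,*
$$\mathcal R\ge c_0\min\Big\{\lambda^2,\ \frac{d^*_{s+1}}{np(1-p)\log(16n)}\Big\}.$$

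*(b) If $2d^{s+1}$ divides $n$, there is a network of degree $d$ with doubly stochastic $V$ for which*
$$\mathcal R\ge c_0\min\Big\{\lambda^2,\ \frac{d^{s+1}}{np(1-p)}\Big\}.$$
*For $s=0$ this $V$ is symmetric.*

*(c) For every $V$, we have $\mathcal R\ge\|R_\lambda^\top\mathbf 1\|^2/n^2$.*

The proof is in Appendix A.4. Part (b) shows that Corollary 1 is minimax optimal in $d$, $n$ and $p$. By part (a), it is optimal up to a logarithm on *every* regular graph with equal weights, where $d_1^*=d$.

For additive $U$ and bounded $\kappa$, feedback costs one hop. Without feedback, Lemma 1 gives the order $d^s/n$ up to a logarithm. With feedback, the worst-case order is $d^{s+1}/n$ up to a logarithm.

Part (c) shows that some bound on influence is necessary, since for $V\ge0$ it gives $\mathcal R\ge\sup_k(\lambda^k\kappa_k)^2/n$. Consider the complete $d$-ary tree of depth $k$ in which each child puts weight 1 on its parent. There part (c) gives $\mathcal R\ge\lambda^{2k}/4$, which exceeds $1/n$ by a power of $n$ if $d\lambda^2>1$. The threshold in case 3 above is therefore sharp.

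### 4.3 Comparison with Unbiased and Linear Estimators

An estimator is *linear* if it equals $w_0+\sum_iw_iY_i$, where the coefficients may depend on the network and on all design variables. This class includes the Horvitz–Thompson, Hájek, pseudoinverse and mixed estimators, as well as least squares on functions of the assignment.

**Theorem 3.** *Let $s=0$, let $V$ be stochastic, and fix any design.*

*(a) If $V$ is irreducible, every estimator that is unbiased throughout the model has worst-case variance at least $1/(64\pi^2p(1-p))$.*

*(b) Every linear estimator, biased or not, has worst-case MSE at least*
$$c_0\max_{\ell\ge1}\ \min\Big\{(\lambda/2)^{2\ell},\ \frac{d_\ell^*}{np(1-p)\log(16n)}\Big\}.$$
*In particular, suppose that $V$ is symmetric and all its eigenvalues but one lie in $[-\mu,\mu]$, where $0<\mu<1$. Then the worst-case MSE is at least*
$$\frac{c_0\lambda^2\,n^{-a}}{\log(16n)},\qquad a=\frac{\log(2/\lambda)}{\log(2/\lambda)+\log(1/\mu)}<1 .$$

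The proof is in Appendix A.5. As an example, take 16-regular Ramanujan graphs with equal weights and $\lambda=p=1/2$. The worst-case MSE is $\Omega(1)$ for unbiased estimators, $\Omega(n^{-2/3})$ for linear estimators, and $O(1/n)$ for the min-max estimator.

## 5 Design and Estimation under Unknown Weights

Now let $m=1$ and $s=0$, and suppose that $V$ may be any weight matrix on the known graph. Let $\underline D_r=\min_i|B_r(i)|$.

**Theorem 4.** *On every graph, the minimax risk $\mathcal R'$ with unknown weights satisfies*

$$c_0\max_{r\ge0}\min\Big\{\lambda^{2r},\frac{\underline D_r}{np(1-p)}\Big\}\le\mathcal R'\le\frac{C_0}{(1-\lambda)^2}\inf_{r\ge0}\Big\{\lambda^{2r}+\frac{D_r\log(2D_r)}{np(1-p)}\Big\}.$$

*If $d\lambda^2<1$, the logarithm can be removed at the cost of a constant depending on $d\lambda^2$. The lower bound holds even if $\gamma$ is known and $V$ is known to be one of two suitably chosen matrices.*

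The proof is in Appendix A.6. Fix $p$ and $\lambda$. Every connected undirected graph has $\underline D_r\ge\min\{r+1,n\}$, so $\mathcal R'=\Omega(\log n/n)$ and the parametric rate is impossible. If $\underline D_r$ and $D_r$ both have order $\min\{b^r,n\}$ for some $b>1$, then, up to a logarithm,

$$\mathcal R'\asymp n^{-\frac{2\log(1/\lambda)}{2\log(1/\lambda)+\log b}}.$$

Under feedback, knowing the weights can therefore change the exponent of $n$.

The theorem also shows that commutativity cannot be dropped from Assumption 1. Take its two matrices as $V_1$ and $V_2$, with $d\lambda^2<1$. Then $\kappa$ is bounded, yet the parametric rate fails.

## 6 Inference

Let $\varepsilon_n^2$ be the bound in Theorem 1. It can be computed from the network and the weights, and it yields a conservative interval of parametric length.

**Lemma 4.** *Under the conditions of Theorem 1, the interval*

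$$\Big[\min_g\max_hT(g,h)-\frac{\varepsilon_n}{\sqrt\alpha},\ \ \max_h\min_gT(g,h)+\frac{\varepsilon_n}{\sqrt\alpha}\Big]$$

*contains $\tau$ with probability at least $1-\alpha$. Its length is at most $2\varepsilon_n/\sqrt\alpha$.*

*Proof.* Apply Lemma 3, and Markov's inequality to $\Delta^2$. $\square$

An empty interval rejects the model at level $\alpha$.

In practice the weights are estimated and the feedback is only approximately linear. The estimator is stable under both kinds of error.

**Lemma 5.** *Suppose the true outcomes $\tilde Y$ satisfy $\|\tilde Y(\mathbf z)-Y(\mathbf z)\|_\infty\le\eta$ for all $\mathbf z$, where $Y$ satisfies the conditions of Theorem 1. Let $\tilde\tau$ be their TTE, and set $K=1$ under Design III. Then*

$$\mathbb E|\hat\tau(\tilde Y)-\tilde\tau|\le\varepsilon_n+\Big(2+16K\sum_{k\ge0}(k+1)^m\lambda^k\Big)\eta.$$

*Proof.* The two TTEs differ by at most $2\eta$. The filtered outcomes in (4) differ by at most $4\eta$. Hence $T$, and therefore $\hat\tau$, changes by at most $4\eta n^{-1}\sum_i|W_i|\sup_{g,h}|c_i(g,h)|$. We have $\mathbb E|W_i|\le4K$. The expansion in Appendix A.2 gives $\sum_i\sup_{g,h}|c_i(g,h)|\le n\sum_k(k+1)^m\lambda^k$. $\square$

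In model (1), the coefficient of $\eta$ depends on neither $d$ nor $n$.

Lemmas 3 and 5 remain valid when the min-max is taken over a finite subset of $\Gamma$ that contains the parameter of $Y$. Moving $\gamma$ by $\epsilon$ in $\ell_1$ changes $Y$ by at most $\epsilon/(1-\lambda)^2$. A grid of mesh $1/n$ therefore preserves the rate, and for fixed $m$ the estimator can be computed in polynomial time.

## 7 Conclusions

Outcome feedback makes interference global. With known weights, an experiment that reaches one hop beyond the local interference still estimates the TTE at the parametric rate, whether or not the peer effect can be learned. Attaining this rate in general requires giving up both unbiasedness and linearity. With unknown weights, the rate is set by the growth of neighborhoods.

We have not optimized the constants. We also do not claim that the factor $D_{s+1}^2$ for non-additive $U$ is optimal. Sharper data-driven intervals are a natural next step.

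## References

- Borusyak, K., Hull, P., and Munro, E. (2026). Robust signal maximization in spillover experiments. arXiv:2607.18601.
- Bramoullé, Y., Djebbari, H., and Fortin, B. (2009). Identification of peer effects through social networks. *Journal of Econometrics* 150.
- Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics* 32.
- Canen, N. and Chadha, S. (2026). Empirical challenges with peers-of-peers instruments in the linear-in-means model. arXiv:2602.24215.
- Cortez-Rodriguez, M., Eichhorn, M., and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference* 11.
- Eichhorn, M., Khan, S., Ugander, J., and Yu, C. L. (2024). Low-order outcomes and clustered designs. arXiv:2405.07979.
- Faridani, S. and Niehaus, P. (2026). Linear estimation of global average treatment effects. arXiv:2209.14181.
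- Hayes, A. and Levin, K. (2024). Peer effects in the linear-in-means model may be inestimable even when identified. arXiv:2410.10772.
- Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.
- Jiang, Y. and Wang, H. (2023). Causal inference under network interference using a mixture of randomized experiments. arXiv:2309.00141.
- Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference* 9.
- Kandiros, V., Harshaw, C., and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- Kandiros, V., Pipis, C., Daskalakis, C., and Harshaw, C. (2024). The conflict graph design. arXiv:2411.10908.
- Leung, M. P. (2022a). Causal inference under approximate neighborhood interference. *Econometrica* 90.
- Leung, M. P. (2022b). Rate-optimal cluster-randomized designs for spatial interference. *Annals of Statistics* 50.
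- Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. *Review of Economic Studies* 60.
- Menzel, K. (2025). Fixed-population causal inference for models of equilibrium. arXiv:2501.19394.
- Saint-Jacques, G., Varshney, M., Simpson, J., and Xu, Y. (2019). Using ego-clusters to measure network effects at LinkedIn. arXiv:1903.08755.
- Saveski, M., et al. (2017). Detecting network effects: randomizing over randomized experiments. *KDD*.
- Ugander, J. and Yin, H. (2023). Randomized graph cluster randomization. *Journal of Causal Inference* 11.
- Zhu, X., Pan, R., Li, G., Liu, Y., and Wang, H. (2017). Network vector autoregression. *Annals of Statistics* 45.

# Appendix

## A Proof of Main Results

### A.1 Proof of Lemma 1

We drop the subscript $r$. Let $H_i=\{k:B(k)\cap B(i)\ne\emptyset\}$. This relation is symmetric, and $|H_i|\le D^2$. We repeatedly use $4\le\sigma^{-2}$.

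**Designs I and II.** Let $J_{ij}$ indicate that $j$ joins $i$. We apply the law of total variance in three stages.

*The centers' coins.* Condition on everything except the $t_k$. Then $X_i$ is affine in the $t_k$, with coefficients $a_{ik}=\sum_jx_{ij}J_{kj}$ satisfying $\sum_k|a_{ik}|\le2$. The conditional mean of $W_iX_i$ is $\rho\sum_jx_{ij}J_{ij}$. Its expectation is $\sum_{j\in B(i)}x_{ij}$, as claimed.

The conditional variance of $W_iX_i$ is at most $\rho^2A_i/\sigma^2$. For $i\ne k$, expanding in the independent centered coins shows that the conditional covariance of $W_iX_i$ and $W_kX_k$ is $\rho^2A_iA_ka_{ik}a_{ki}$. Also,

$$2|c_ic_kA_iA_ka_{ik}a_{ki}|\le c_i^2A_ia_{ik}^2+c_k^2A_ka_{ki}^2 .$$

So the expected conditional variance of $\sum_ic_iW_iX_i$ is at most

$$\rho^2q(\sigma^{-2}+4)\|c\|^2\le64KD\|c\|^2/\sigma^2. \tag{A1}$$

*The joining step.* The conditional mean of the sum is $M=\rho\sum_{i,j}c_ix_{ij}J_{ij}$. It involves only $j\in B(i)$, so from now on we set the other $x_{ij}$ to zero. Given $A$, the units act independently and each joins at most one center. Hence

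$$\mathbb E\,\mathrm{Var}(M\mid A)\le\rho\sum_{i,j}c_i^2x_{ij}^2\le64D\|c\|^2. \tag{A2}$$

*The choice of centers.* We have

$$\Phi:=\mathbb E[M\mid A]=\frac1q\sum_{i,j}c_ix_{ij}A_i\phi_{ij},\qquad \phi_{ij}=\theta_j^{-1}\,\mathbf 1\Big\{\sum_{k\in O(j)\setminus\{i\}}A_k\le K-1\Big\}.$$

For $j\in B(i)$, the variable $\phi_{ij}$ lies in $[0,2]$, has mean 1, and is independent of $A_i$.

Under Design I, let $e_{ik}=\sum_{j\in B(k)}|x_{ij}|$. Then

$$\sum_ke_{ik}^2\le4D,\qquad \sum_k\Big(\sum_i|c_i|e_{ik}\Big)^2\le\sum_k\Big(\sum_{j\in B(k)}L_j\Big)^2\le D^2\|L\|^2.$$

Switching $A_k$ changes $\Phi$ by at most $q^{-1}\big(4|c_k|+2\sum_{i\ne k}A_i|c_i|e_{ik}\big)$. The Efron–Stein inequality gives

$$\mathrm{Var}\,\Phi\le\frac{32}q\|c\|^2+8\sum_{i,k}c_i^2e_{ik}^2+8q\sum_k\Big(\sum_i|c_i|e_{ik}\Big)^2\le288D\|c\|^2+D\|L\|^2.$$

Adding (A1) and (A2), the total variance is at most $D\sigma^{-2}(152\|c\|^2+\|L\|^2/4)$.

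Under Design II, put $\psi_i=\sum_jx_{ij}(\phi_{ij}-1)$ and write

$$\Phi=\frac1q\sum_ic_iA_i\sum_jx_{ij}+\frac1q\sum_ic_iA_i\psi_i .$$

The first sum has variance at most $4\|c\|^2/q$. If $K=D$, then $\psi_i=0$. Otherwise (3) gives $\mathbb E\psi_i^2\le8\cdot2^{-K}\le D^{-4}/2$.

The variable $A_i\psi_i$ depends only on $(A_k)_{k\in H_i}$, so it is correlated with at most $D^4$ terms of the second sum. That sum therefore has variance at most $\|c\|^2/(2q)$. Thus $\mathrm{Var}\,\Phi\le9\|c\|^2/q\le72D\|c\|^2$, and the total variance is at most $98KD\|c\|^2/\sigma^2$.

**Design III.** Here $q_i:=\mathbb E\tilde A_i=q(1-q)^{|H_i|-1}\ge1/(4D^2)$. If $\tilde A_i=1$, then $X_i=X_i(t_i\mathbf 1)$. Given $A$, the terms $W_iX_i$ are therefore independent, with means $(\tilde A_i/q_i)(X_i(\mathbf 1)-X_i(\mathbf 0))$. This proves the formula for the mean. The expected conditional variance of the sum is at most $4D^2\|c\|^2/\sigma^2$.

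Consider the covariance matrix of the variables $\tilde A_i/q_i$. Its diagonal entries are at most $4D^2$. Its $(i,k)$ entry is $-1$ for $k\in H_i\setminus\{i\}$. For $k\notin H_i$, the entry is

$$(1-q)^{-|H_i\cap H_k|}-1\in\big[0,\ 2q|H_i\cap H_k|\big].$$

Since $\sum_k|H_i\cap H_k|\le D^4$, the absolute row sums are at most $6D^2$. The conditional mean of the sum thus has variance at most $24D^2\|c\|^2$. The total variance is at most $10D^2\|c\|^2/\sigma^2$. $\square$

### A.2 Proof of Theorem 1

Define the bilinear error

$$N(c,X)=\sum_ic_i\big[W_iX_i(\mathbf z)-X_i(\mathbf 1)+X_i(\mathbf 0)\big].$$

By the proof of Lemma 2, with $c=c(\gamma,h)$,

$$n\big(T(\gamma,h)-\tau\big)=N(c,U)-\sum_lh_lN(c,V_lU).$$

Let $\mathcal P_k$ be the set of monomials of degree $k$ in $V_1,\dots,V_m$. By commutativity, $|\mathcal P_k|\le(k+1)^{m-1}$. For all $g,h\in\Gamma$,

$$R_gR_h=\sum_{k\ge0}\ \sum_{a+b=k}V_g^aV_h^b .$$

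The inner sum is a linear combination of members of $\mathcal P_k$, and its coefficients have absolute sum at most $(k+1)\lambda^k$. Therefore

$$n\Delta\le\sum_{k\ge0}(k+1)\lambda^k\Big[\max_{P\in\mathcal P_k}|N(P^\top\mathbf 1,U)|+\lambda\max_{P\in\mathcal P_k,\;l}|N(P^\top\mathbf 1,V_lU)|\Big].$$

Both $U$ and $V_lU$ are bounded and $(s+1)$-local, and they are additive under Designs I and II. So each $N$ above has mean zero, and Lemma 1 applies with $\|P^\top\mathbf 1\|\le\sqrt n\,\kappa_k$.

Under Design I, the coefficient matrices of $U$ and $V_lU$ are $\mathrm{diag}(\beta)$ and $V_l\,\mathrm{diag}(\beta)$, with $|\beta_j|\le2$. The corresponding values of $\|L\|/2$ are at most $\sqrt n\,\kappa_k$ and $\sqrt n\,\kappa_{k+1}$.

Bound the second moment of each maximum by the sum of the second moments. Minkowski's inequality then gives

$$(\mathbb E\Delta^2)^{1/2}\le\sqrt{\frac{\Lambda}{n\sigma^2}}\sum_{k\ge0}(k+1)^{\frac{m+1}2}\lambda^k\Big[14\kappa_k+\sqrt m\,\lambda(13\kappa_k+\kappa_{k+1})\Big]\le28\,\kappa\sqrt{\frac{m\Lambda}{n\sigma^2}}.$$

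Lemma 3 completes the proof. $\square$

### A.3 A Lemma for the Lower Bounds

Let $m=1$ and $\tilde{\mathbf z}=\mathbf z-p\mathbf 1$. Suppose that $|g|\le\lambda$ and $\|\xi\|_\infty\le1/4$. Let $\beta$ be a matrix supported on the pairs $j\in B_s(i)$, with absolute row sums at most $1/2$. Then

$$Y(\mathbf z)=\xi+R_g\beta\tilde{\mathbf z} \tag{A3}$$

satisfies Assumptions 1–2, with the additive function $U=(I-gV)\xi+\beta\tilde{\mathbf z}$.

Let $f_b(x)=b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$. Let $\mathsf H$ denote the Hellinger distance, that is, the $L^2$ distance between square roots of densities. It dominates total variation, and its square is subadditive over products. Since $\int((\sqrt{f_b})')^2=\pi^2/(4b^2)$, a vector $\zeta$ with independent $f_b$ coordinates satisfies

$$\mathsf H(\zeta,\zeta+y)\le\frac{\pi}{2b}\|y\|. \tag{A4}$$

**Lemma A.1.** *Let $M_1-M_0=FQ$, where $F$ is $n\times k$ with rows $F_i$, and $Q$ is $k\times n$ with absolute row sums at most 1. Suppose that $\nu>0$ satisfies*

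$$\max_i\min\big\{\|F_i\|_1,\ \sqrt{2\log(16n)}\,\|F_i\|\big\}\le\nu,\qquad \nu^2k\sigma^2\le10^{-3}.$$

*Put $\delta=\mathbf 1^\top(M_1-M_0)\mathbf 1/n$. Then every design and estimator has MSE at least $\delta^2/16$ at some $Y=\xi+M_a\tilde{\mathbf z}$ with $a\in\{0,1\}$ and $\|\xi\|_\infty\le1/4$.*

*Proof.* Take $b=1/(4\nu)$ and draw $\xi=F\zeta$ independently of the design. For each $i$, either $|\xi_i|\le1/4$ surely, or Hoeffding's inequality gives $P(|\xi_i|>1/4)\le1/(8n)$. Hence $P(\|\xi\|_\infty>1/4)\le1/8$.

Under hypothesis $a$ we have $Y=M_0\tilde{\mathbf z}+F(\zeta+aQ\tilde{\mathbf z})$. Every design satisfies $\mathbb E\|Q\tilde{\mathbf z}\|^2\le k\sigma^2$. By (A4), the two laws of the data are within total variation $2\pi\nu\sigma\sqrt k\le1/4$.

The two TTEs differ by $\delta$, so the probabilities of an error of at least $|\delta|/2$ sum to at least $3/4$. After restricting to $\|\xi\|_\infty\le1/4$, they sum to at least $1/2$. Some admissible pair $(a,\xi)$ therefore has such an error with probability at least $1/4$. $\square$

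### A.4 Proof of Theorem 2

(a) In (A3), take $\beta=V^s/2$ and $g\in\{0,\epsilon\}$, where $0<\epsilon\le\lambda/2$. Then $M_1-M_0=FQ$ with

$$F=\frac{\epsilon}{2(1-\epsilon)}V^{s+1},\qquad Q=(1-\epsilon)R_\epsilon,\qquad\delta\ge\epsilon/2 .$$

Apply Lemma A.1 with $k=n$ and $\nu^2=2\epsilon^2\log(16n)/d^*_{s+1}$, taking the largest admissible $\epsilon$.

(b) Take disjoint copies of the graph on $\{0,1\}\times[d]^{s+1}$ in which $(u,x_1,\dots,x_{s+1})$ has the neighbors $(1-u,x_2,\dots,x_{s+1},y)$, $y\in[d]$. Give every edge weight $1/d$. Then $V$ is doubly stochastic, and it is symmetric for $s=0$.

Each row of $V^{s+1}$ averages over one half of one copy, and there are $k=n/d^{s+1}$ such halves. So $V^{s+1}=F_0Q_0$, where $Q_0$ computes these $k$ averages and each row of $F_0$ selects one of them. Repeat part (a) with $F=\epsilon F_0/(2(1-\epsilon))$, $Q=(1-\epsilon)Q_0R_\epsilon$ and $\nu=\epsilon$.

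(c) Fix $\gamma=\lambda$. Let $U_i(\mathbf z)=u_{i,z_i}$, where the $2n$ values $u_{i,0},u_{i,1}$ are independent uniform signs. Then

$$\tau=\frac1n\sum_i(R_\lambda^\top\mathbf 1)_i(u_{i,1}-u_{i,0}).$$

The data reveal one sign for each unit and are independent of the other. The posterior variance of $\tau$ is therefore $\|R_\lambda^\top\mathbf 1\|^2/n^2$, and this bounds the Bayes risk from below. $\square$

### A.5 Proof of Theorem 3

(a) Let $\check\tau$ be unbiased with worst-case variance $v<\infty$. Draw $\xi=\zeta_0\mathbf 1+(\zeta_1,\dots,\zeta_n)$, where the $\zeta_i$ are independent with density $f_{1/8}$. Let $\varphi$ be the density of $\xi$.

By (A4) and data processing, $\mathsf H(\xi,\xi+y)\le4\pi\|y\|$ and $\mathsf H(\xi,\xi+t\mathbf 1)\le4\pi|t|$. The first bound puts $\sqrt\varphi$ in the Sobolev space $H^1$. The location family is therefore differentiable in quadratic mean, with score $S=-\nabla\log\varphi(\xi)$. The second bound gives $\mathbb E(S^\top\mathbf 1)^2\le64\pi^2$.

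For $|g|\le\lambda$ and $|\eta|\le1/2$, the outcomes $\xi+\eta R_g\tilde{\mathbf z}$ have the form (A3). Under them, $\check\tau$ has mean $\eta\,\mathbf 1^\top R_g\mathbf 1/n$ and a bounded second moment. In such a family, the derivative of the mean of a statistic with locally bounded second moment is its covariance with the score (Ibragimov and Has'minskii, 1981, Section I.7). Differentiating at $\eta=0$ gives

$$\mathbb E\big[\check\tau\,S^\top M\tilde{\mathbf z}\big]=\mathbf 1^\top M\mathbf 1/n\qquad\text{for }M=R_g .$$

The expectation is taken under $Y=\xi$, so it does not depend on $g$ except through $M$. By linearity the identity holds on the span of $\{R_g:|g|\le\lambda\}$.

This span is finite-dimensional, hence closed. It contains every Taylor coefficient $V^k$ of $R_g$. It therefore contains their Cesàro limit $\mathbf 1w^\top$, where $w$ is the stationary distribution of $V$. Taking $M=\mathbf 1w^\top$ and applying Cauchy–Schwarz,

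$$1=\mathbb E\big[\check\tau\,(S^\top\mathbf 1)(w^\top\tilde{\mathbf z})\big]\le\sqrt v\cdot8\pi\sigma .$$

(b) The error of a linear estimator is affine in the potential outcomes, so its MSE is convex in them. Its worst-case MSE over the model thus equals its worst-case MSE over the convex hull of the model.

Let $g_j=\lambda\cos(\pi j/\ell)$ for $0\le j<2\ell$. Expanding the cosine in exponentials gives

$$\omega_k:=\frac1{2\ell}\sum_j(-1)^jg_j^k=(\lambda/2)^k\sum_{i:\ k-2i\equiv\ell\ (\mathrm{mod}\ 2\ell)}\binom ki .$$

So $\omega_k\ge0$ for all $k$, $\omega_k=0$ for $k<\ell$, and $\omega:=\sum_k\omega_k\ge\omega_\ell=2(\lambda/2)^\ell$.

For $0\le\eta\le1/2$, the outcomes $\xi+(-1)^j\eta R_{g_j}\tilde{\mathbf z}$ have the form (A3). Their average over $j$ is $\xi+FQ\tilde{\mathbf z}$, where

$$F=\eta\,\omega V^\ell,\qquad Q=\omega^{-1}\sum_{k\ge\ell}\omega_kV^{k-\ell}.$$

Apply Lemma A.1 with $M_0=0$. Here $\delta=\eta\omega$ can take any value in $[0,(\lambda/2)^\ell]$, and $\nu^2=2\delta^2\log(16n)/d_\ell^*$. The largest admissible $\delta$ gives the first bound.

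Under the spectral condition, $1/d_\ell^*\le1/n+\mu^{2\ell}$. Choose $\ell=\lceil\log n/(2\log(2/(\lambda\mu)))\rceil$. Then $(\lambda/2)^{2\ell}\ge\lambda^2n^{-a}/4$ and $d_\ell^*\ge n^{1-a}/2$, which gives the second bound. $\square$

### A.6 Proof of Theorem 4

*Upper bound.* Use Design II with radius $r$ and the estimator $n^{-1}\sum_iW_iY_i$. The function $(1-\lambda)Y$ is bounded and additive. By the Neumann series for $R_\gamma$, the coefficients of $Y_i$ outside $B_r(i)$ have absolute sum at most $2\lambda^{r+1}/(1-\lambda)$. By Lemma 1 with $c=\mathbf 1$, this bounds the bias, and the variance is at most $169\Lambda/((1-\lambda)^2n\sigma^2)$.

If $d\lambda^2<1$, use Design I instead. Then $\|L\|\le2\sqrt n\sum_k\lambda^k\kappa_k\le2\sqrt n/(1-\lambda\sqrt d)$.

*Lower bound.* Fix $r$ and sample $\lceil n/\underline D_r\rceil$ units independently and uniformly. Each ball $B_r(i)$ is hit with probability at least $1-1/e$. So there is a set of $k\le2n/\underline D_r$ units, called *roots*, such that at least $n/2$ units have a root in their ball. Call those units *covered*.

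For a covered unit $i$, let $t(i)\le r$ be its distance to the roots. If $t(i)\ge1$, choose a parent in $\mathcal N_i$ at distance $t(i)-1$. Following parents leads to a root $o(i)$.

For $0\le\epsilon\le\lambda^r/2$, let each covered non-root $i$ put the weight

$$\frac{\lambda^{t(i)}-\epsilon}{\lambda(\lambda^{t(i)-1}-\epsilon)}\in[0,1]$$

on its parent, and set all other weights to zero. Take $\gamma=\lambda$. Let $\beta$ be diagonal, equal to $(1-\epsilon)/2$ at the roots and zero elsewhere. The products along parent paths telescope, so (A3) becomes

$$Y_i=\xi_i+\tfrac12\big(\lambda^{t(i)}-\epsilon\big)\tilde z_{o(i)}$$

for covered $i$, and $Y_i=\xi_i$ otherwise.

Compare the parameter values $0$ and $\epsilon$, which involve only two weight matrices. In Lemma A.1, let $Q$ select the root coordinates. Let row $i$ of $F$ equal $-\epsilon/2$ at $o(i)$ if $i$ is covered, and zero elsewhere. Then $\nu=\epsilon/2$ and $|\delta|\ge\epsilon/4$. The largest admissible $\epsilon$ gives the claimed bound. $\square$
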